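# A note on the number of cuts needed to replace branching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a branch-and-bound tree with $S$ leaves, using arbitrary split disjunctions, proves the rank constraint of a graph with at most $n$ nodes from the clique constraints. We show that, in the worst case, $(S/B)^{\Theta(\log n)}$ cuts are necessary and sufficient to obtain a proof with only $B$ leaves. This holds for every fixed $\varepsilon>0$, large $n$, $B\le S^{1-\varepsilon}$ and $n^{1/c}\le S\le 2^{n^c}$, where $c>0$ depends on $\varepsilon$. Chvátal-Gomory cuts attain the upper bound. The lower bound also allows clique family inequalities, split cuts, and every cut that follows on 0/1-points from $c\log S$ valid inequalities. The trees in our examples use splits with exponentially large coefficients.

&nbsp;

Let $P\subseteq[0,1]^n$ be a polytope without integer points. (All data are rational, and $\log$ has base 2.) Two operations serve to certify this. We may *cut*: if $a$ is integral and $ax\le\beta$ is valid for $P$, we add the *Chvátal-Gomory cut* $ax\le\lfloor\beta\rfloor$ [7]. Or we may *branch* on a *split*, treating the cases $\pi x\le\pi_0$ and $\pi x\ge\pi_0+1$ separately, for integral $(\pi,\pi_0)$.

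More generally, call an inequality a *$t$-cut* for $P$ if there are $t$ inequalities valid for $P$ whose common 0/1-solutions all satisfy it; compare the semantic cuts of [11]. Chvátal-Gomory cuts are 1-cuts. By Farkas' lemma, split cuts are 2-cuts.

A *refutation* of $P$ is a rooted binary tree. At each vertex we add a sequence of cuts, each for the polytope obtained so far on the path from the root. The vertex then branches on a split, or it is a leaf and its polytope is empty. Cuts are counted over the whole tree.

For a graph $G=(V,E)$, let QSTAB$(G)$ be the polytope given by the nonnegativity and clique constraints, and let $\alpha(G)$ be the stability number. A *proof* of the *rank constraint* $x(V)\le\alpha(G)$ is a refutation of
$$P_G=\mathrm{QSTAB}(G)\cap\{x: x(V)\ge\alpha(G)+1\}.$$

A clique family inequality $(\mathcal Q,p)$ follows from QSTAB$(G)$ by one split, and it is also a 1-cut. Pêcher and Wagler [16] bounded its Chvátal-rank by replacing that split with at most $p$ rounding steps. This raises the question of how many cuts are needed to replace many splits.

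Earlier work concerns the removal of all branchings. Beame et al. [3] conjectured that this cannot be done at polynomial cost, and Basu et al. [2] left the corresponding comparison open for split cuts and 0/1-sets. Dadush and Tiwari [9] found quasi-polynomial cutting-plane proofs for the candidates of [3]. Fleming et al. [12] turned any tree of size $S$ for a CNF formula, with coefficients at most $C$, into a cutting-plane proof of size $S(Cn)^{\log S}$. Interpolation, the classical source of lower bounds for cuts [17], also gives lower bounds for branching [15].

Here we determine the trade-off between leaves and cuts, up to an absolute constant in the exponent, in the range given in the abstract. In particular, there are trees of polynomial size $S$ for which even a reduction to $S^{0.99}$ leaves costs $n^{\Omega(\log n)}$ cuts. The main work is the lower bound. The matching upper bound combines known tools.

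**Graphs with small branching proofs.** Our main result is the following.

**Theorem 1** *For every $0<\varepsilon<1$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $n^{1/c}\le S\le 2^{n^c}$, then there is a graph $G$ with at most $n$ nodes such that:*

*(a) its rank constraint has a proof with at most $S$ leaves and no cuts;*

*(b) for $1\le B\le S^{1-\varepsilon}$ and $t\le c\log S$, every proof using $t$-cuts and at most $B$ leaves contains more than $(S/B)^{(\log n)/2200}$ cuts.*

We use a theorem of Beck and Impagliazzo [4], sharpened by Bonacina and Talebanfard [6]. It provides an integer $\Delta=\Delta(\varepsilon)\ge2$ such that, for all large $k$, some unsatisfiable CNF formula $\Phi$ in $k$ variables, with at most $\Delta$ literals per clause, has no resolution refutation of width at most
$$w=\lceil(1-\varepsilon/10)k\rceil .$$
The width of a derivation is the size of its largest clause. Deleting clauses, we may assume that $\Phi$ is minimally unsatisfiable. Put
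$$k=\lfloor\log(S/n)\rfloor,\qquad q=\lfloor n^{1/72}\rfloor,\qquad \ell=q^{24},\qquad \Gamma=\{0,\dots,\Delta-1\}.$$

The variables and the clauses of $\Phi$ are called *gadgets*. Their number $m$ is at most $k+(2k+1)^\Delta$. We choose $c\le\varepsilon/10$ so small that, for large $n$,
$$m\le q^{\varepsilon/200}.\tag{1}$$

A variable and a clause containing it are *linked*. At each gadget, every letter of $\Gamma$ *names* a literal. At a variable $y$, the letter 0 names $\neg y$ and the other letters name $y$. At a clause, the letters name its literals, each at least once.

A *configuration* gives every gadget $g$ a pointer $p_g\in\{1,\dots,\ell\}$ and a word $a_g\in\Gamma^\ell$. The nodes of $G$ are the statements
$$[p_g=i],\qquad [a_g(i)=\gamma],\qquad [a_g(i)=\gamma,\ p_{g'}=j]\quad(g,g'\text{ linked}).$$
There are at most $4m\Delta^2\ell^2\le n$ of them. We join:

- (E1) two statements giving different values to the same $p_g$ or to the same $a_g(i)$;
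- (E2) $[p_y=i]$ and $[a_y(j)=\gamma]$, if $y$ is a variable, $j<i$ and $\gamma\ne0$;
- (E3) $[a_y(i)=\gamma,\ p_C=j]$ and $[a_C(j)=\gamma',\ p_y=i]$, if $\gamma$ at the variable $y$ and $\gamma'$ at the clause $C$ name complementary literals.

Hiding values behind pointers is the idea of the lifting theorem in [14]. The edges (E2) make the hidden value of a variable readable by one split, as in Beigel's odd-max-bit function [5].

The statements about one pointer, one entry $a_g(i)$, or one pair $(a_g(i),p_{g'})$ form a clique, called a *part*. Let $\nu$ be the number of parts. A configuration makes exactly one statement in each part true, and we identify it with the incidence vector of these statements.

**Proof of Theorem 1(a):** Take a truth assignment falsifying exactly one clause. Set all pointers to 1 and let all first letters name true literals, except at that clause. The true statements span exactly one edge, so $\alpha(G)\ge\nu-1$.

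We now refute $x(V)\ge\nu$, which also shows $\alpha(G)=\nu-1$. Together with the clique constraints, this inequality forces every part to have sum 1. For each variable $y$ put
$$\pi_yx=\sum_{i=1}^{\ell}\Delta^{\ell-i}\Big(\sum_{\gamma\ne0}x[a_y(i)=\gamma]-x[p_y=i]\Big).$$
Branch on $\pi_yx\ge0$ ("$y$ is true") or $\pi_yx\le-1$ ("$y$ is false"). Each of the $2^k$ outcomes falsifies a clause $C$. By branching on single coordinates, we then reach at most $(\ell\Delta)^2$ cases of the form
$$x[p_C=j]=x[a_C(j)=\gamma']=x[p_y=i]=x[a_y(i)=\gamma]=1,$$
where $y$ is the variable of the literal named by $\gamma'$.

By (E1) and (E2), we have $\pi_yx\ge0$ if $\gamma\ne0$, and $\pi_yx\le-1$ if $\gamma=0$. Hence the polytope is empty unless $\gamma$ names the true literal of $y$. In that case $\gamma$ and $\gamma'$ name complementary literals. Both ends of the corresponding edge (E3) have value 1, since (E1) sets all other nodes of their parts to 0. So the polytope is again empty. The tree has at most $2^k(\ell\Delta)^2\le S$ leaves. □

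**Balancing linear forms.** A *form* on $\Gamma^N$ is a function $f(a)=\sum_jf(j,a(j))$ with weights $f(j,\gamma)$, where $f(j,0)=0$. Its *norm* is the sum of the absolute values of its weights. It is *integral* if the weights are integers. In the following lemmas $q$ is large in terms of $\Delta$, and
$$b=q^5,\qquad N=q^{23}.$$

We look for sets of words that differ in their leading letter, but on which the forms of a given large family tend to have equal maxima. We start with a single block of $b$ letters.

**Lemma 2** *Let $\mathcal F$ be a family of at most $2^q$ integral forms on $\Gamma^b$ of norm less than $2^q$. One can assign to each $h\in\mathcal F$ an integer $\theta_h$, a nonempty set $T_h$ of at most $2b\Delta$ words, and a map $\varphi_h$ on $\Gamma^b$ with at most $(2b+1)^{2q\Delta^2}$ values, such that for all $f,h\in\mathcal F$:*

*(i) the loss $e_f=\theta_f-f$ satisfies $0\le e_f<2^q$ on $T_h$, and $e_f=0$ on $T_f$;*

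*(ii) if $\varphi_h(a)=\varphi_h(a')$, then $|f(a)-f(a')|\le 2b\max_{T_h}e_f$.*

**Proof:** Start with $K=\Gamma^b$. As long as some level set of some form meets $K$ in a nonempty set of size less than $2^{-2q}\Delta^b$, delete that set from $K$. There are at most $2^{2q}$ level sets, so $K$ remains nonempty. Let $\theta_h=\max_Kh$, and let $K_h\subseteq K$ be the set of maximizers. Then $|K_h|\ge2^{-2q}\Delta^b$.

Fix $h$. For $\gamma\ne0$, choose a maximal set $J_\gamma$ of positions such that rewriting $\gamma$ as 0 at these positions is injective on $K_h$. Counting images gives $2^{-2q}\le(1-1/\Delta)^{|J_\gamma|}$, so $|J_\gamma|\le2q\Delta$.

Let $\chi(a)$ be the 0/1-vector indexed by the pairs $(j,\gamma)$ with $\gamma\ne0$ that records whether $a(j)=\gamma$. For $j\notin J_\gamma$, maximality gives two words of $K_h$ whose vectors have a difference $d_{j\gamma}$ with entry 1 at $(j,\gamma)$ and all other nonzero entries in $J_\gamma\times\{\gamma\}$. Let $T_h$ consist of these words and an arbitrary word of $K_h$. Then (i) holds.

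Define
$$\varphi_h(a)=\chi(a)-\sum_{\gamma\ne0}\ \sum_{j\notin J_\gamma}\chi(a)_{j\gamma}\,d_{j\gamma}.$$
This vector is supported on a fixed set of at most $2q\Delta^2$ coordinates, and its entries are integers in $[-b,b]$. If $\varphi_h(a)=\varphi_h(a')$, then $\chi(a)-\chi(a')$ is a signed sum of at most $2b$ vectors $d_{j\gamma}$. Each of them changes $f$ by at most $\max_{T_h}e_f$. □

The next lemma is the key step. Its proof uses an exponential-weights potential and, as in [19], random samples taken at all dyadic rates.

**Lemma 3** *Let $\mathcal F$ be a nonempty family of at most $2^q$ integral forms on $\Gamma^N$ of norm less than $2^q$. There is a random choice of a position $p$ and nonempty sets*
$$C_\gamma\subseteq\{a\in\Gamma^N: a(j)=0\text{ for }j<p,\ a(p)=\gamma\}\qquad(\gamma\in\Gamma)$$
*such that each $f\in\mathcal F$ is balanced with probability at least $1-1/q$. Here balanced means that $\max_{C_\gamma}f$ does not depend on $\gamma$.*

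**Proof:** Divide the positions into $M=q^{18}$ consecutive blocks of length $b$. Apply Lemma 2 to the restrictions of the forms to each block $\beta$, obtaining $T_h^\beta$, $\varphi_h^\beta$ and $e_f^\beta$. Put $U=q^2$ and make the following independent choices.

- Assign every block uniformly to one of $U$ groups.
- For all $h$ and $\beta$, choose $\xi_h^\beta\in T_h^\beta$ uniformly.
- For each group $i$, choose a rate uniformly from $1,\frac12,\dots,2^{-q}$, and form a sample $\mathcal F_i$ by keeping each member of $\mathcal F$ independently at that rate. Replace an empty sample by $\mathcal F$.
- Choose uniformly a block $\beta^*$, a position $p$ in it, and a word $u^*\in\Gamma^b$.

For each tuple $\mathbf h=(h_1,\dots,h_U)\in\mathcal F_1\times\dots\times\mathcal F_U$, form all words of the following kind. The blocks before $\beta^*$ are zero. A block $\beta>\beta^*$ of group $i$ carries $\xi^\beta_{h_i}$. Block $\beta^*$ carries any word $u$ that agrees with $u^*$ before position $p$ and satisfies
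$$\varphi^{\beta^*}_{h_i}(u)=\varphi^{\beta^*}_{h_i}(u^*)\qquad(i=1,\dots,U).$$

Let $C$ be the set of all these words. They share their prefix before $p$, so replacing this prefix by zeros changes each form by a constant. After this replacement, let $C_\gamma$ consist of the words with letter $\gamma$ at $p$. If there is none, put any one word of the required shape into $C_\gamma$.

Fix $f$. It suffices to show that, with probability at least $1-1/q$, every letter occurs at $p$ among the maximizers of $f$ on $C$. Write
$$D_\beta(h)=\max_{T^\beta_h}e^\beta_f,\qquad \sigma_{i,\beta}(h)=\sum_{\beta'>\beta\text{ in group }i}e_f^{\beta'}(\xi_h^{\beta'}).$$

*Forms with large $D_{\beta^*}$ have little weight.* Fix a group $i$ and $\mu\in\{1,2,4,\dots,2^{q-1}\}$, and put $\tau=4b\mu$. For $0\le\beta\le M$ let
$$Z_\beta=\sum_{h\in\mathcal F}\exp(-\sigma_{i,\beta}(h)/\tau).$$
For $\beta\ge1$, let $\zeta_\beta$ be the fraction of this sum contributed by the $h$ with $D_\beta(h)\ge\mu$. We have $Z_M\le2^q$, and the term $h=f$ gives $Z_0\ge1$.

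Condition on the choices for the blocks after $\beta$. In passing from $Z_\beta$ to $Z_{\beta-1}$, no term increases. A term with $D_\beta(h)\ge\mu$ is multiplied by at most $\exp(-1/(4b))\le1-1/(8b)$ with probability at least $1/(2b\Delta U)$. Therefore
$$\mathbb E[\ln Z_\beta-\ln Z_{\beta-1}]\ \ge\ \mathbb E[1-Z_{\beta-1}/Z_\beta]\ \ge\ \frac{\mathbb E\,\zeta_\beta}{16\Delta Ub^2}.$$
Summing over $\beta$ gives $\mathbb E\,\zeta_{\beta^*}\le16\Delta q^{-5}$. By Markov's inequality, except with probability $320\Delta q^{-2}$, we have $\zeta_{\beta^*}\le1/20$ for all $q^3$ pairs $(i,\mu)$. Assume this from now on, and drop the index $\beta^*$.

*Sampling creates a gap.* Say that group $i$ *guards* $\mu$ if every $h\in\mathcal F_i$ with $D(h)\ge\mu$ satisfies
$$\sigma_i(h)>\min_{\mathcal F_i}\sigma_i+4b\mu.$$
For real $v$ let
$$A_v=\{h\in\mathcal F:\sigma_i(h)\le v\},\qquad A'_v=\{h\in\mathcal F: D(h)\ge\mu,\ \sigma_i(h)\le v+\tau\}.$$
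The integrals of $|A_v|$ and $|A'_v|$ against $\exp(-v/\tau)\,dv$ over $\mathbb R$ are $\tau Z$ and $\mathrm e\,\tau\zeta Z$. Since $\mathrm e\,\zeta<1/4$, some $v$ satisfies $|A'_v|<|A_v|/4$.

With probability $1/(q+1)$, the rate of group $i$ lies in $[1/|A_v|,\,2/|A_v|)$. The sample then meets $A_v$ and misses $A'_v$ with probability at least $1-1/\mathrm e-1/2>1/8$, and in this case the group guards $\mu$. The samples are independent. Hence every $\mu$ is guarded by some group, except with probability $q\,(1-1/(8q+8))^{U}$. Assume this as well.

*The maximizers.* Up to a constant, a word built from $\mathbf h$ and $u$ has value
$$f(u)-f(u^*)-\sum_i\sigma_i(h_i),$$
where $f(u)$ denotes the contribution of block $\beta^*$. By Lemma 2(ii), $|f(u)-f(u^*)|\le2b\,D(\mathbf h)$, where $D(\mathbf h)=\min_iD(h_i)$.

Let $\mathbf h^*$ minimize each $\sigma_i$ on $\mathcal F_i$, with ties broken by a fixed order. If $D(\mathbf h)>0$, choose $\mu$ with $\mu\le D(\mathbf h)<2\mu$. A group guarding $\mu$ shows that
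$$\sum_i\sigma_i(h_i)>\sum_i\sigma_i(h_i^*)+2b\,D(\mathbf h).$$
It follows that $D(\mathbf h^*)=0$ and that every word built from $\mathbf h^*$ maximizes $f$ on $C$.

*Every letter occurs.* Fix all choices except $u^*$ and $p$. They determine $\mathbf h^*$. The variable $Y=(\varphi_{h_i^*}(u^*))_i$ has entropy at most $2Uq\Delta^2\ln(2b+1)$. By the chain rule,
$$\sum_{j=1}^b\Big(\ln\Delta-H\big(u^*(j)\mid u^*(1),\dots,u^*(j-1),Y\big)\Big)=H(Y).$$
Whenever a prefix and a value of $Y$ exclude some letter at the next position, the entropy of that position is at most $\ln(\Delta-1)\le\ln\Delta-1/\Delta$. So a letter is missing at $p$ with probability at most
$$\Delta H(Y)/b\le2\Delta^3q^{-2}\ln(2b+1).$$
For large $q$, the three error probabilities sum to less than $1/q$. □

Cuts may have arbitrarily large weights. We treat these with dissociated sets, a tool of inverse Littlewood-Offord theory [18]. Put $R=\lceil q^{1/5}\rceil$ and $Q=2^{\lceil q^{2/3}\rceil}$.

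**Lemma 4** *To every form $f$ on $\Gamma^N$ one can assign a number $\rho(f)\ge0$ and an integral form $\bar f$ of norm less than $Q$ such that:*

*(i) if $\bar f(a)\le\bar f(a')$, then $f(a)\le f(a')+2N\rho(f)$;*

*(ii) if $\rho(f)>0$ and $a$ is uniform, then $f(a)$ lies in any given half-open interval of length $\rho(f)$ with probability at most $\exp(-R/\Delta)$.*

**Proof:** For $\gamma\ne0$ and a set $J$ of positions, let $\delta(J,\gamma)$ be the minimum of $|\sum_{j\in J}v_jf(j,\gamma)|$ over all nonzero $v\in\{0,\pm1\}^J$, with $\delta(\emptyset,\gamma)=\infty$. Let $\rho=\rho(f)$ be the maximum of $\delta(J,\gamma)$ over all $\gamma\neq 0$ and all $J$ of size $R$.

For (ii), take a maximizing pair $(J,\gamma)$. Reveal $a$, except for the choice between 0 and $\gamma$ at those positions of $J$ that carry one of these two letters. If there are $X$ such positions, the $2^X$ possible values of $f(a)$ are at least $\rho$ apart. The probability is thus at most $\mathbb E\,2^{-X}=(1-1/\Delta)^R$.

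For (i), choose for each $\gamma\ne0$ a maximal set $J_\gamma$ with $\delta(J_\gamma,\gamma)>\rho$. Then $|J_\gamma|<R$. By maximality, every weight $f(j,\gamma)$ is within $\rho$ of a $\{0,\pm1\}$-combination of the weights $f(i,\gamma)$ with $i\in J_\gamma$. These combinations define a form $\tilde f$ with $|f-\tilde f|\le N\rho$.

Collect the weights $f(i,\gamma)$, $i\in J_\gamma$, in a vector $\eta$ of dimension $d\le R\Delta$. Every difference of two values of $\tilde f$ equals $\eta\cdot v$ for an integral $v$ with $\|v\|_1\le2NR$. By Frank and Tardos [13], there is an integral $\bar\eta$ with
$$\|\bar\eta\|_\infty\le2^{4d^3}(2NR+1)^{d(d+2)}=2^{O(q^{3/5})}$$
such that $\bar\eta\cdot v$ and $\eta\cdot v$ have the same sign for all such $v$. Replacing $\eta$ by $\bar\eta$ in $\tilde f$ gives a form $\bar f$ that orders the words exactly as $\tilde f$ does. □

**The lower bound.** We restrict a given proof to random sets of configurations, on which each of its inequalities depends on few gadgets. The width of $\Phi$ then yields a contradiction.

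**Proof of Theorem 1(b):** We may assume $t\ge2$. Put
$$\lambda=\log(S/B),\qquad r=\lceil\lambda/10\rceil,\qquad d=\lfloor\log B\rfloor+t+1.$$
Since $\lambda\ge\varepsilon\log S$, we have $r\ge\varepsilon k/10$ and $w\ge k-\lambda/10$. Both $t$ and $\log n$ are at most $c\log S\le\lambda/10$. Moreover, $\log B\le k+1+\log n-\lambda$. For large $n$ this gives
$$d+4r+2\le w-\Delta.\tag{2}$$
Suppose that a proof has at most $B$ leaves and at most $q^{r/3}$ cuts. As $q^{r/3}\ge(S/B)^{(\log n)/2200}$, it suffices to derive a contradiction.

*Step 1: lines and chains.* By Farkas' lemma and Carathéodory's theorem, a valid inequality follows from at most $n+1$ defining inequalities through their partial sums. We may therefore write the proof as a tree of *lines* $L(x)\le0$, with $L$ affine. Each line is one of the following:

- an *axiom*, that is, a defining inequality of $P_G$;
- the *hypothesis* that a child receives at a branching;
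- a consequence, on 0/1-points, of at most $t$ earlier lines on its path, called its *premises*.

Every leaf ends with the line $1\le0$. The number $s$ of lines satisfies
$$s\le3nt\,(q^{r/3}+B)\le q^{r/2}.$$

At each branching, call the child with fewer leaves *light* and the other *heavy*, breaking ties arbitrarily. The *chain* of a line $L$ is the sequence $L_1,\dots,L_j=L$, where $L_1,\dots,L_{j-1}$ are the hypotheses of the heavy children at those branchings where the path to $L$ takes the light child. Thus $j\le\lfloor\log B\rfloor+1$, and the chain of $L_i$ is $L_1,\dots,L_i$. Write $L^-=L_{j-1}$ if $j>1$. The chains of a line and of its premises contain at most $d$ different lines in total.

*Step 2: random configurations.* Divide each word $a_g$ into $q$ consecutive *windows* of length $N$. Once all pointers are fixed, the value of $L$ at a configuration is a constant plus a sum of forms $L_{g,\omega}$, one for each gadget $g$ and window $\omega$. By the construction of $G$, the forms of a variable depend only on the pointers of clauses. The forms of a clause depend only on the pointers of variables.

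For a line $L$ with chain $L_1,\dots,L_j$, put
$$L^\#_{g,\omega}=\sum_{i=1}^jQ^{\,j-i}\,\overline{(L_i)_{g,\omega}}.$$
This integral form has norm less than $Q^k\le2^q$. It orders words lexicographically by the $j$ rounded forms. Let $\mathcal F_{g,\omega}$ consist of the forms $L^\#_{g,\omega}$ for all lines and *all* choices of pointers. By (1), it has at most $s\ell^m\le2^q$ members.

Independently for each gadget $g$, choose a uniform window $\omega_g$. Apply Lemma 3 to $\mathcal F_{g,\omega_g}$, obtaining a pointer $p_g$ in this window and sets $C_{g,\gamma}$. If $g$ is a variable, fill the windows before $\omega_g$ with zeros. All remaining windows other than $\omega_g$, of variables and of clauses, are *noise windows*. Fill them with independent uniform letters.

For $z\in\Gamma^m$, let $X(z)$ be the set of configurations obtained by filling each window $\omega_g$ with a word of $C_{g,z_g}$. These configurations satisfy $a_g(p_g)=z_g$ and $x(V)=\nu$, and they violate no edge (E1) or (E2). We abbreviate $L_{g,\omega_g}$ to $L_g$, and similarly for $L^\#$.

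*Step 3: exceptional gadgets.* Let $\rho_L$ be the maximum of $\rho(L_{g,\omega})$ over the noise windows of all gadgets. Call $g$ *prominent* for $L$ if $\rho(L_g)>\rho_L$. Call it *unbalanced* for $L$ if $L^\#_g$ is not balanced. Let $E(L)$ consist of the gadgets that are unbalanced for $L$ or prominent for a line of its chain. Equal lexicographic maxima have equal initial segments, so $E(L^-)\subseteq E(L)$.

Fix $L$, and let $\hat E(L)$ be the union of $E(L)$ and the sets $E(L')$ of its premises $L'$. We bound its size, considering only the at most $d$ lines in their chains.

Condition first on the choices at all clauses. The forms of the variables are then fixed, and the choices at the variables are independent. For a line $L'$, the set of pairs $(y,\omega)$ with $y$ a variable and $\rho(L'_{y,\omega})>\rho_{L'}$ is one of at most $kq+1$ fixed sets. If $y$ is prominent for $L'$, then $\omega_y$ is the last window of $y$ in that set. Take a union bound over these sets for all $d$ lines, and over the sets of $d+r$ variables. The probability that at least $d+r$ variables are prominent is at most
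$$(kq+1)^d\,2^k\,(d/q)^{d+r}\le(2k)^{2k}q^{-r}.$$
By Lemma 3, the probability that at least $r$ variables are unbalanced is at most $(md/q)^r$.

Now condition on the choices at all variables instead. A clause $C$ is prominent for $L'$ only if $\omega_C$ is the unique maximizer of $\rho(L'_{C,\omega})$, which has probability at most $1/q$. So the probability of at least $r$ prominent clauses is at most $(md/q)^r$. The same bound holds for unbalanced clauses.

By (1) and $r\ge\varepsilon k/10$, each of these four bounds is at most $q^{-3r/4}$. Since $s\le q^{r/2}$, with probability tending to 1 we have
$$|\hat E(L)|\le d+4r\qquad\text{for all lines }L.\tag{3}$$

*Step 4: a line depends only on its exceptional gadgets.* We define nonempty sets $C_{g,\gamma}(L)$ along chains. If $L$ is first in its chain, read $C_{g,\gamma}(L^-)$ as $C_{g,\gamma}$. Within $C_{g,\gamma}(L^-)$, let $C_{g,\gamma}(L)$ be the set of maximizers of $L_g$ if $g\in E(L)$, and of $\overline{L_g}$ otherwise. Using these sets in place of $C_{g,\gamma}$ defines
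$$X(L,z)\subseteq X(L^-,z)\subseteq X(z).$$
Say that $L$ *fails at $z$* if some point of $X(L^-,z)$ violates it. We claim that, with probability tending to 1, every line has the following property:

$(*)$ *Whether $L$ fails at $z$ depends only on the restriction of $z$ to $E(L)$. If it fails, then every point of $X(L,z)$ violates it.*

Let $g\notin E(L)$. Then $C_{g,\gamma}(L)$ is the set of maximizers of $L_g^\#$ in $C_{g,\gamma}$. As $L^\#_g$ is balanced, $\overline{L_g}$ takes one and the same value on all the sets $C_{g,\gamma}(L)$. Let $v_g$ be the value of $L_g$ at some word of $C_{g,0}(L)$. Since $g$ is not prominent, Lemma 4(i) gives, for every $\gamma$,
$$L_g\le v_g+2N\rho_L\ \text{ on }C_{g,\gamma}(L^-),\qquad L_g\ge v_g-2N\rho_L\ \text{ on }C_{g,\gamma}(L).$$

Let $\Theta(z)$ be the sum of the constant term of $L$, the contribution of the noise windows, the numbers $v_g$ for $g\notin E(L)$, and the maxima of $L_g$ on $C_{g,z_g}(L^-)$ for $g\in E(L)$. It depends only on the restriction of $z$ to $E(L)$, and
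$$L\le\Theta(z)+2mN\rho_L\ \text{ on }X(L^-,z),\qquad L\ge\Theta(z)-2mN\rho_L\ \text{ on }X(L,z).$$
Suppose that $\rho_L=0$, or that $|\Theta(z)|>2mN\rho_L$ for all $z$. Then $L$ fails at $z$ exactly if $\Theta(z)>0$, and $(*)$ follows.

The noise letters do not affect $\rho_L$, and they enter $\Theta(z)$ only through their own additive contribution. If $\rho_L>0$, apply Lemma 4(ii) to a noise window attaining $\rho_L$. A union bound over $L$ and $z$ shows that $(*)$ is false for some line with probability at most
$$s\,\Delta^m(4mN+1)\exp(-R/\Delta).$$
This tends to 0 by (1). Fix an outcome satisfying (3) and $(*)$.

*Step 5: the contradiction.* Following Atserias and Dalmau [1], call a truth assignment to at most $w$ variables *consistent* if it falsifies no clause derivable from $\Phi$ in width at most $w$. The empty assignment is consistent, and so are restrictions of consistent assignments. A consistent assignment to fewer than $w$ variables extends consistently to any further variable. Otherwise, resolving two clauses falsified by its two extensions would give a clause that it falsifies itself.

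Call $z$ *legal on* a set of gadgets if the literals named by $z$ at these gadgets form a consistent assignment. If the set has at most $w-\Delta$ elements, any further gadget can be given a letter preserving legality. Indeed, extend the assignment to the variables of that gadget, choose a letter naming a true literal, and discard the other new values.

Call $L$ *dangerous* if there is a *witness* $z$, legal on $E(L)$, at which all lines of the chain of $L$ fail. By $(*)$, we may change a witness freely outside $E(L)$. By (2), it can therefore be made legal on any superset of $E(L)$ with at most $d+4r+2$ elements.

Order the lines depth-first, visiting light children first. We show by induction that no line is dangerous.

- *Axioms.* Only a clique constraint can be violated on $X(z)$, and only through an edge (E3) with $i=p_y$ and $j=p_C$. All such edges within one clique belong to the same pair $(y,C)$. Indeed, for two different variables the ends speaking about their words are nonadjacent, and the same holds for two different clauses. Make the witness legal on $E(L)\cup\{y,C\}$. Then $z_y$ and $z_C$ do not name complementary literals, so $L$ does not fail.

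- *Consequences.* By (3), we can make the witness legal on $\hat E(L)$. A point of $X(L^-,z)$ violates $L$, and hence some premise $L'$. The chain of $L'$ without its last line is an initial segment of the chain of $L$ without its last line. So the point lies in $X(L'^-,z)$, and the earlier line $L'$ is dangerous.

- *Light hypotheses.* Here $L^-$ is the opposite side of the same split. If $L^-$ fails, then by $(*)$ every point of $X(L^-,z)$ violates it and so satisfies $L$. Thus $L$ does not fail.

- *Heavy hypotheses.* Start at the light sibling and follow heavy children down to a leaf. Its last line $L'$ is $1\le0$, which always fails, and $L'^-=L$. Making the witness legal on $E(L')$ shows that the earlier line $L'$ is dangerous.

Finally, follow heavy children from the root to a leaf. Its last line always fails and is the only member of its chain. It is therefore dangerous, a contradiction. □

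**The upper bound.** To see that Theorem 1 has the right order, we combine the recursion of Fleming et al. [12] with the scaling of Eisenbrand and Schulz [10]. We need two known facts.

- If $F$ is a face of a rational polytope $P$, then for every Chvátal-Gomory cut for $F$ there is one for $P$ that removes at least the same points from $F$ [8, Lemma 2].
- A cut-free refutation of $P\subseteq[0,1]^n$ with $S$ leaves can be replaced by one with $O(nS)$ leaves whose splits have coefficients of absolute value $n^{O(n^2)}$ [9].

**Theorem 5** *Let $n\ge2$, and let $P\subseteq[0,1]^n$ have a refutation with at most $S$ leaves and no cuts. For $1\le B\le S$, it has a refutation with at most $B$ leaves and at most $S\,(nS/B)^{O(\log n)}$ Chvátal-Gomory cuts.*

**Proof:** By the second fact, we may assume that there are at most $S'=O(nS)$ leaves, with $S'\ge S$, and that all splits satisfy $\|\pi\|_\infty<2^h$ with $h=O(n^2\log n)$. Put $A=hn$.

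Let $P'\subseteq[0,1]^n$, and suppose that $K$ cuts refute $P'\cap\{\pi x\ge\pi_0+1\}$. We claim that $A(K+1)$ cuts make $\pi x\le\pi_0$ valid for $P'$. By complementing variables, assume $\pi\ge0$. If $\pi_0<0$, the $K$ cuts refute $P'$ itself. Otherwise put $\pi^i=\lfloor\pi/2^i\rfloor$ and $\beta_i=\lfloor\pi_0/2^i\rfloor$.

The inequality $\pi^hx\le\beta_h$ is trivial, and $\pi^{i+1}x\le\beta_{i+1}$ implies $\pi^ix\le\beta_i+n$. Suppose that $\pi^ix\le\beta_i+j$ is valid with $j\ge1$. The face on which it is tight satisfies $\pi x\ge\pi_0+1$, so $K$ cuts remove this face, by the first fact. One more cut lowers the right-hand side by 1. Doing this $n$ times for each $i=h-1,\dots,0$ proves the claim.

Now apply the claim to the smaller subtree at every branching. By induction, a subtree with $\sigma$ leaves can be replaced by at most $\sigma A^{\log\sigma}-1$ cuts.

Call a subtree *small* if it has at most $S'/B$ leaves. Working down from the root, replace every branching with a small side by cuts that derive the hypothesis of the other side. If the current subtree is itself small, refute it by cuts. Every remaining branching has two sides that are not small, so at most $B$ leaves remain. The maximal small subtrees are disjoint, so at most $S'A^{1+\log(S'/B)}$ cuts are used. □

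In the range of Theorem 1, we have $n\le S/B$ and $S\le(S/B)^{\log n}$ for large $n$. The two theorems therefore give:

**Corollary 6** *Fix $0<\varepsilon<1$ and let $c$ be as in Theorem 1. Let $n$ be large, $n^{1/c}\le S\le2^{n^c}$ and $1\le B\le S^{1-\varepsilon}$. Consider the graphs with at most $n$ nodes whose rank constraint has a cut-free proof with at most $S$ leaves. The worst-case number of cuts needed for a proof with at most $B$ leaves is*
$$(S/B)^{\Theta(\log n)},$$
*with absolute constants in the exponent. This holds for Chvátal-Gomory cuts, and equally for $t$-cuts with $1\le t\le c\log S$.*

**Consequences for cutting-plane proofs.** Take $B=1$ and $S$ polynomial in $n$. We obtain rank constraints with branching proofs of polynomial size whose derivation from QSTAB$(G)$ requires $n^{\Theta(\log n)}$ cuts. Allowing clique family inequalities and split cuts does not change this order.

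The proof of Theorem 1(a) needs only the bounds $0\le x\le1$, the edge constraints, and the fact that every part has sum at least 1. These inequalities are the usual translation of a CNF formula of polynomial size. They define a polytope containing $P_G$, so Theorem 1(b) applies to them as well. Hence the same trade-off holds for CNF formulas. Its case $B=1$ gives the separation conjectured in [3], with the optimal order of the exponent and even for semantic cutting planes.

Our splits have coefficients as large as $\Delta^{\ell-1}$, whereas the split behind a clique family inequality only counts the chosen nodes in a subset. We leave open how many cuts are needed to replace a tree of such 0/1-splits.

**References**

[1] A. Atserias and V. Dalmau, *A combinatorial characterization of resolution width.* J. Comput. System Sci. 74 (2008) 323–334.

[2] A. Basu, M. Conforti, M. Di Summa and H. Jiang, *Complexity of branch-and-bound and cutting planes in mixed-integer optimization.* arXiv:2003.05023.

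[3] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi and R. Robere, *Stabbing Planes.* Proc. ITCS 2018; arXiv:1710.03219.

[4] C. Beck and R. Impagliazzo, *Strong ETH holds for regular resolution.* Proc. STOC 2013.

[5] R. Beigel, *Perceptrons, PP, and the polynomial hierarchy.* Comput. Complexity 4 (1994) 339–349.

[6] I. Bonacina and N. Talebanfard, *Improving resolution width lower bounds for k-CNFs with applications to the Strong Exponential Time Hypothesis.* Inform. Process. Lett. 116 (2016) 120–124.

[7] V. Chvátal, *Edmonds polytopes and a hierarchy of combinatorial problems.* Discrete Math. 4 (1973) 305–337.

[8] W. Cook, C.R. Coullard and Gy. Turán, *On the complexity of cutting-plane proofs.* Discrete Appl. Math. 18 (1987) 25–38.

[9] D. Dadush and S. Tiwari, *On the complexity of branching proofs.* Proc. CCC 2020; arXiv:2006.04124.

[10] F. Eisenbrand and A.S. Schulz, *Bounds on the Chvátal rank of polytopes in the 0/1-cube.* Combinatorica 23 (2003) 245–261.

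[11] Y. Filmus, P. Hrubeš and M. Lauria, *Semantic versus syntactic cutting planes.* Proc. STACS 2016.

[12] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan and A. Wigderson, *On the power and limitations of branch and cut.* Proc. CCC 2021; arXiv:2102.05019.

[13] A. Frank and É. Tardos, *An application of simultaneous Diophantine approximation in combinatorial optimization.* Combinatorica 7 (1987) 49–65.

[14] A. Garg, M. Göös, P. Kamath and D. Sokolov, *Monotone circuit lower bounds from resolution.* Proc. STOC 2018.

[15] M. Gläser and M.E. Pfetsch, *Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation.* arXiv:2308.04320.

[16] A. Pêcher and A.K. Wagler, *A note on the Chvátal-rank of clique family inequalities.* Manuscript (2006).

[17] P. Pudlák, *Lower bounds for resolution and cutting plane proofs and monotone computations.* J. Symbolic Logic 62 (1997) 981–998.

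[18] T. Tao and V. Vu, *Inverse Littlewood-Offord theorems and the condition number of random discrete matrices.* Ann. of Math. 169 (2009) 595–632.

[19] L.G. Valiant and V.V. Vazirani, *NP is as easy as detecting unique solutions.* Theoret. Comput. Sci. 47 (1986) 85–93.
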